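# One Change in Demand Makes 63% Optimal for Sensor Placement in Planar Water Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Krause *et al.* (2008) showed that greedy placement of contamination sensors attains $1-1/e\approx63\%$ of the optimal penalty reduction. We ask whether hydraulics and planarity allow a better guarantee. We study planar networks with one reservoir, power-law head loss, plug flow in continuous time, equal sensor costs and uniformly random intrusions. For each of the four standard objectives, we prove that exceeding $1-1/e$ by any constant is NP-hard. This holds even if all demands are constant except one, which drops once by an arbitrarily small fixed percentage.

If flow directions are fixed and sensors detect any positive concentration, the objectives separate. Detection likelihood can then be approximated arbitrarily well with polynomially many evaluations of the objective. Detection time, affected population and contaminated water consumed remain hard beyond $1-1/e$. If, in addition, all demands follow one common pattern, all four objectives can be approximated arbitrarily well.

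**Keywords:** Water distribution networks, sensor placement, flow reversal, hardness of approximation.

## Introduction

A water utility can monitor only a few of its junctions, and would like to know how close its choice is to the best one. Krause *et al.* (2008) answered this for the four objectives of the *Battle of the Water Sensor Networks* (BWSN; Ostfeld *et al.*, 2008). These are time to detection ($Z_1$), population affected ($Z_2$), contaminated water consumed ($Z_3$) and detection likelihood ($Z_4$). Each has a submodular penalty reduction, so the greedy algorithm achieves 63% of the optimum.

Their analysis allows an arbitrary table of detection times, and for arbitrary tables 63% is the limit (Feige, 1998). A real table is constrained. Pipes follow a nearly planar street map, flows obey conservation and head loss equations, and a sensor can be placed anywhere along the route of the contaminant. One could therefore hope for a better guarantee in water networks.

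In this paper, we determine when this is possible in planar networks with one reservoir. Our contributions are:

- A construction in which a single small change in one demand makes 63% optimal for all four objectives. Intrusions are uniformly distributed, every junction is a candidate location, and any fixed detection threshold is allowed.
- A second construction, without flow reversals, for which 63% is still optimal for $Z_1$, $Z_2$ and $Z_3$.
- An approximation scheme for $Z_4$ under arbitrarily varying demands, provided flow directions are fixed.

The last two results assume sensors that detect any positive concentration. Table 1 gives the resulting classification. Its first row follows from established techniques; the other two rows are the contribution of this paper.

| Hydraulics | $Z_1$, $Z_2$, $Z_3$ | $Z_4$ |
|---|---|---|
| One demand pattern | $1-\varepsilon$ | $1-\varepsilon$ |
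| Fixed flow directions | $1-1/e$ | $1-\varepsilon$ |
| Reversals allowed | $1-1/e$ | $1-1/e$ |

Table 1: Guarantees achievable in polynomial time, given evaluations of the objective, for sensors that detect any positive concentration. Here $\varepsilon>0$ is any constant. No entry $1-1/e$ can be increased unless P = NP.

## Related work

The greedy bound is due to Nemhauser *et al.* (1978). Berry *et al.* (2006) formulate sensor placement as a $p$-median problem, and Berger-Wolf *et al.* (2005) study its complexity in a graph model of the network. Krause *et al.* (2008) prove that the expected penalty cannot be approximated, using an abstract set system. In temporal graphs, covering problems can be NP-hard even on paths (Hamm *et al.*, 2022), but there each edge is switched on and off at will. We know of no earlier tight lower bound for planar networks whose flows are determined by demands through the hydraulic equations.

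On the positive side, Mustafa and Ray (2010) analyzed local search through planar exchange graphs, and Chaplick *et al.* (2018) extended their method to maximum coverage. Cohen-Addad *et al.* (2016) obtain such graphs for clustering by contracting Voronoi cells. Our algorithm and its analysis follow these works. The new step is to find suitable cells when travel times vary. Bhore *et al.* (2026) beat $1-1/e$ for set systems of linear 2-shallow cell complexity, and for unions of a constant number of them. Our first construction shows that no such improvement is possible when two steady flows, each easy on its own, act one after the other.

## Networks and sensor placement objectives

A *network* is a connected graph, possibly with parallel pipes. One node $\rho$ is a reservoir of fixed head, and the other $n$ nodes are *junctions*. Each pipe has a positive volume and a positive conductance $\kappa$. If its ends have heads $h_u$ and $h_v$, the flow from $u$ to $v$ is
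$$\kappa\,g(h_u-h_v),\qquad g(x)=\operatorname{sign}(x)\,|x|^{1/\gamma},$$
for a fixed rational $\gamma\ge1$. The Hazen–Williams law has $\gamma=1.852$, and under it any volume and conductance can be obtained by choosing a length and a diameter.

At each junction $v$, inflow minus outflow equals a piecewise constant *demand* $d_v(t)\ge0$. These equations determine the flows. Water moves through pipes as a plug and mixes completely at junctions. It is initially clean, and the contaminant does not decay.

A network has *fixed directions* if each pipe either always carries positive flow in the same direction or never carries flow. It has *one demand pattern* if $d_v(t)=\mu(t)d_v$ for a common function $\mu>0$. All flows are then proportional to $\mu(t)$, so directions are fixed.

Like Krause *et al.*, we use a 48 hour horizon and 288 start times $0,\frac1{12},\dots,24-\frac1{12}$. A *scenario* $i=(v,t)$ injects contaminant at junction $v$ at a fixed mass rate during $[t,t+2]$. It has no effect if no water flows through $v$. The distribution $P$ on scenarios is uniform.

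A *placement* $\mathcal A$ is a set of at most $k$ junctions. Unless stated otherwise, sensors detect any positive concentration. Let $T(\mathcal A,i)$ be the clock time of the first detection, or $\infty$ if there is none by hour 48. For nondecreasing penalties $\pi_i$, the goal is to maximize the *penalty reduction*
$$R(\mathcal A)=\sum_i P(i)\,\big[\pi_i(\infty)-\pi_i(T(\mathcal A,i))\big].$$

**The four objectives.** Let $C_v$ be the concentration at $v$, and let $\bar d_v$ be its mean demand. A scenario that starts at time $t$ and is detected at time $T$ has the following penalties.

- $Z_1$: the elapsed time $T-t$.
- $Z_2$: the sum $\sum_v\bar d_v\,\Phi\big(\int_0^T C_vd_v/\bar d_v\big)$ over junctions with $\bar d_v>0$. The fixed dose–response curve $\Phi:[0,\infty)\to[0,1]$ is continuous, vanishes at 0, and has a continuous positive derivative on $(0,\infty)$. The probit curve of BWSN is an example.
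- $Z_3$: the sum $\sum_v\int_0^T d_v\,\psi(C_v)$. Either $\psi(C)=C$, as in Krause *et al.*, or $\psi$ indicates that $C$ exceeds a fixed hazard level, as in BWSN.
- $Z_4$: zero.

An undetected scenario has penalty $\pi_i(48)$ for $Z_1$, $Z_2$ and $Z_3$, and penalty 1 for $Z_4$.

## Lower bounds

### A single change in demand

**Theorem 1.** *Fix $\varepsilon,\eta\in(0,1)$ and one of $Z_1,\dots,Z_4$. Unless P = NP, no polynomial time algorithm always achieves a fraction $1-1/e+\varepsilon$ of the optimal penalty reduction. This holds for planar networks of maximum degree four in which all demands are constant except one, which falls once by at most a fraction $\eta$ of its value. It also holds if sensors have any fixed positive detection threshold.*

All proofs are given at the end of the paper. The network is a square grid. Before the change, water runs along the rows and leaks into the columns. Afterwards, it runs along the columns and leaks into the rows. An intrusion therefore sweeps one row and is flushed away, except from certain large pipes. After the change, these release it into their columns. The positions of the large pipes can encode any set system. The main task is to show that one consumer can turn the flow of the entire grid.

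### A note on minimizing the expected penalty

The same networks give a hydraulic version of Theorem 2 of Krause *et al.* (2008).

**Corollary 1.** *For the networks of Theorem 1 and any fixed $\varepsilon>0$, it is NP-hard to approximate the minimum probability of missing an intrusion within a factor $n^{1-\varepsilon}$.*

### Networks with fixed flow directions

Theorem 1 relies on reversals. Three of the objectives are hard without them.

**Theorem 2.** *Fix $\varepsilon,\eta\in(0,1)$ and one of $Z_1,Z_2,Z_3$. Unless P = NP, no polynomial time algorithm always achieves a fraction $1-1/e+\varepsilon$ of the optimal penalty reduction on planar networks with fixed directions. This holds even if each demand varies by at most a factor $1+\eta$, and demands change at a number of times bounded in terms of $\varepsilon$ and the objective.*

With fixed directions, a contaminant that reaches a crossing enters every outgoing pipe and is never flushed back. We cannot stop these leaks, so we delay them until detecting them is nearly worthless.

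## Improving solutions through local search

Delaying leaks does not work for $Z_4$, where a late detection is as good as an early one. The next theorem shows that no other construction works either.

**Theorem 3.** *Consider a planar network with sensors that detect any positive concentration. Suppose that (a) directions are fixed and the objective is $Z_4$, or (b) there is one demand pattern and the penalties are arbitrary nondecreasing functions. For every $\varepsilon\in(0,1)$ and every scenario distribution, a fraction $1-\varepsilon$ of the optimal penalty reduction can be achieved with $n^{O(1/\varepsilon^4)}$ steps and evaluations of $R$.*

The algorithm repeatedly makes the best exchange of $O(1/\varepsilon^4)$ sensors. To analyze it, we assign each junction to the sensor that allows the *latest departure* from that junction with arrival by the deadline. The resulting cells are connected however the speeds vary. They depend on the deadline, but $Z_4$ has only one.

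## Conclusions

Planarity and hydraulics do not by themselves allow a guarantee above 63%. What matters is how the flows change over time and which objective is used.

These are worst-case results, and they do not conflict with the good performance of the greedy algorithm in practice. Pipe sizes and demands in our constructions span polynomially wide ranges, and the consumer in Theorem 1 is a large one. In Theorem 2, even the best placement removes only a small share of the total penalty. We have not treated discretized transport, and Theorem 3 does not cover tanks, pumps or unequal sensor costs.

## References

Berger-Wolf, T. Y, Hart, W. E, and Saia, J. Discrete sensor placement problems in distribution networks. *Mathematical and Computer Modelling*, 42, 2005.

Berry, J, Hart, W. E, Phillips, C. A, Uber, J. G, and Watson, J.-P. Sensor placement in municipal water networks with temporal integer programming models. *J. Water Resources Planning and Management*, 132(4), 2006.

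Bhore, S, Chan, T. M, and Manurangsi, P. Approximation algorithms for geometric maximum coverage. arXiv:2607.29160, 2026.

Chaplick, S, De, M, Ravsky, A, and Spoerhase, J. Approximation schemes for geometric coverage problems. In *ESA*, 2018. arXiv:1607.06665.

Cohen-Addad, V, Klein, P. N, and Mathieu, C. Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics. In *FOCS*, 2016.

Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

Frederickson, G. N. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Computing*, 16(6), 1987.

Hamm, T, Klobas, N, Mertzios, G. B, and Spirakis, P. G. The complexity of temporal vertex cover in small-degree graphs. In *AAAI*, 2022.

Krause, A, Leskovec, J, Guestrin, C, VanBriesen, J, and Faloutsos, C. Efficient sensor placement optimization for securing large water distribution networks. *J. Water Resources Planning and Management*, 134(6), 2008.

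Mustafa, N. H and Ray, S. Improved results on geometric hitting set problems. *Discrete & Computational Geometry*, 44, 2010.

Nemhauser, G, Wolsey, L, and Fisher, M. An analysis of approximations for maximizing submodular set functions. *Mathematical Programming*, 14, 1978.

Ostfeld, A, *et al.* The battle of the water sensor networks (BWSN): A design challenge for engineers and algorithms. *J. Water Resources Planning and Management*, 134(6), 2008.

## Proofs

### Preliminaries for both reductions

We use the following result (Feige, 1998, Theorem 5.3 and its proof).

*For every $\delta>0$ there is a constant $B$ for which the following problem is NP-hard. We are given $k$ and nonempty sets $S_1,\dots,S_L\subseteq\{1,\dots,m\}$ of size at most $B$, with each element in at most $B$ sets. We must distinguish the case where $k$ sets cover all elements from the case where any $k$ sets cover at most $(1-1/e+\delta)m$.*

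The bound $B$ holds because that proof starts from 3SAT-5 and uses constantly many provers and repetitions, with partition systems of constant size. Only Theorem 2 needs it. We may assume $k\le m$. After copying each element $\lceil1/\delta\rceil$ times and enlarging $B$, we have $k\le\delta m$.

After $\delta$, we fix a small constant $\zeta$ with $1/\zeta$ an integer. We write $o(1)$ for quantities that tend to 0 with $\zeta$, uniformly over instances. For a suitable positive multiple $\hat R$ of $R$, each reduction will have two properties.

1. If $k$ sets cover all elements, some placement has $\hat R\ge(1-o(1))m$.
2. From any placement $\mathcal A$ we can read off at most $k$ sets that cover at least $\hat R(\mathcal A)-O(k)-o(1)m$ elements. The constant in $O(k)$ is independent of $\delta$ and $\zeta$.

Suppose a full cover exists. For small $\delta$ and $\zeta$, a $(1-1/e+\varepsilon)$-approximate placement then yields sets covering more than $(1-1/e+\delta)m$ elements. This decides Feige's problem, so it suffices to establish the two properties.

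**Units.** Choose the unit of concentration so that the hazard level and the detection threshold are at most $1/2$. Multiplying all conductances, volumes and demands by one factor preserves heads and travel times. We may therefore take the injection rate to be any convenient rational $\Lambda$. We measure $Z_2$ and $Z_3$ in units of $\Lambda$.

**Rounding.** The following is the standard monotonicity argument for resistive networks.

**Lemma 1.** *Let $q$ and $q'$ be the flows for data $(\kappa,d)$ and $(\kappa',d')$ on the same graph, with $|\kappa'/\kappa-1|\le\xi$ on every pipe. Then $\|q-q'\|_\infty\le\|d-d'\|_1+3\xi\|q\|_1$.*

*Proof.* First let $\kappa=\kappa'$, allowing demands of either sign. As $g$ is increasing, $q'-q$ is positive from $u$ to $v$ only if $h'_u-h_u>h'_v-h_v$. Thus $q'-q$ has no directed cycle, and decomposes into paths of total value at most $\|d-d'\|_1$.

In general, $q''=(\kappa'/\kappa)q$ is the flow for conductances $\kappa'$ and some demands $d''$ with $\|d''-d\|_1\le2\xi\|q\|_1$. Apply the first case to $q''$ and $q'$, and use $\|q''-q\|_\infty\le\xi\|q\|_1$. □

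Below, all conductances, volumes, flow magnitudes and nonzero demands lie between an inverse polynomial and a polynomial in the instance size. At the end we round the data to rationals, keeping zero demands zero and constant demands constant. By Lemma 1, this can be done with any inverse polynomial relative error in flows and travel times. In particular, all flow directions are preserved. Our estimates leave room for these errors.

### Proof of Theorem 1

**The grid.** Let $\nu=m+2L+1$. Take a grid of *crossings* $(p,j)$, with rows $p=0,\dots,\nu$ from top to bottom and columns $j=0,\dots,\nu$ from left to right. Crossings have demand 0. Subdivide every grid edge by a *midpoint* of demand 2. Extend every row and column at each end by one pipe to a *terminal*. All these pipes have conductance 1.

Call the time before hour 27 *day*, and the rest *night*. Let $X=100\nu^2/\zeta$ and $Y=X-4\nu-2$, so that $Y-1\ge X/2$. We prescribe the following flows.

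By day, each row receives $X$ from its left terminal and flows to the right. Each crossing also sends one unit up and one unit down. The row flow thus falls by 2 at each crossing and each midpoint, and $Y$ reaches the right terminal. Each midpoint of a column receives one unit from either side.

These flows come from heads. All rows carry the same sequence of flows, so we can give them the same sequence of heads, starting from 0 at the left terminal. We put the vertical neighbors of each crossing one unit of head below it. All heads lie in $[-\Gamma,0]$, where $\Gamma=(2\nu+2)X^\gamma$.

By night, we use the transposed flows and heads, and add a constant $G$ to all these heads. Columns now flow downwards, and each crossing sends one unit left and one unit right.

**Driving the grid with one consumer.** Choose $G$ and $K$ with $\Gamma/G$ and $G/K$ sufficiently small in terms of $\zeta$ and $\eta$. Give the reservoir head $2K$. Add a junction $\tau$ with head $K$ by day and $K+2G$ by night.

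Join the left and bottom terminals to $\rho$ by *feed pipes*, and the top and right terminals to $\tau$. Also join $\rho$ to $\tau$. Each of the two groups of terminals is consecutive around the grid, so the network is planar.

For a terminal to have constant demand, its feed must offset the change in its inflow from the grid. The table lists these changes, and the head drops along the feeds up to an error $\Gamma$.

| Terminal | Inflow from grid (day, night) | Required change in feed | Head drop (day, night) |
|---|---|---|---|
| left | $-X,\ 1$ | $-(X+1)$ | $2K,\ 2K-G$ |
| bottom | $1,\ Y$ | $-(Y-1)$ | $2K,\ 2K-G$ |
| top | $1,\ -X$ | $X+1$ | $K,\ K+G$ |
| right | $Y,\ 1$ | $Y-1$ | $K,\ K+G$ |

In every case, the required change $\sigma$ has the same sign as the change in the head drop $\Delta$. Hence the conductance
$$\kappa=\frac{\sigma}{g(\Delta_{\rm night})-g(\Delta_{\rm day})}$$
is positive, and it produces exactly the required change.

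By the mean value theorem, the feed flow in both periods is $(1+o(1))\gamma|\sigma|\Delta_{\rm day}/G$. This exceeds $X/\zeta$ when $G/K$ is small. Conservation therefore gives every terminal a constant positive demand. At a left terminal, both the feed flow and the demand are $(1+o(1))\Lambda$, where we set $\Lambda=2\gamma(X+1)K/G$.

Let $F$ be the outflow of $\tau$ by night, which exceeds its outflow by day. Choose the conductance between $\rho$ and $\tau$ so that the day flow is $Q=4F/\eta$. The night flow lies between $(1-2G/K)Q$ and $Q$. So the demand of $\tau$ falls at hour 27, and retains at least a fraction $1-2G/K-\eta/4\ge1-\eta/2$ of its value. No other demand changes.

**Reducing the degree.** Attach to $\rho$ a path of junctions of demand zero, and move the pipes leaving $\rho$ to distinct junctions of this path, in planar order. Do the same for the feed pipes leaving $\tau$. All degrees are now at most four.

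Keep the old flows and heads. Conservation determines the flows on the new paths. If their conductances are large enough, the head losses along them are as small as we wish. In each period, these flows are therefore exact after an arbitrarily small relative change in the conductances of the moved pipes. By Lemma 1, polynomially large conductances make the true flows agree with the prescribed ones to any inverse polynomial accuracy.

**Encoding the sets.** For each element $p\in\{1,\dots,m\}$, insert $N$ *sources* of demand zero into the left feed pipe of row $p$. Multiplying the conductance of each piece by $(N+1)^{1/\gamma}$ preserves all flows. Move the demand of this left terminal to a new junction $b_p$, at the end of a dead-end pipe with travel time 30 hours. The other volumes are as follows.

- If $p\in S_j$, the pipe leading down from crossing $(p,2j)$ is a *storage pipe* of volume 30.
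- The grid pipes entering right and bottom terminals have volume $100X$. They never reverse, and no water passes through them within 48 hours.
- All remaining pipes are so small that their travel times sum to at most $\zeta$ in either period.

By night, storage pipes carry flow at least $X/2$, so their travel times also sum to at most $\zeta$.

**Transport.** Consider an intrusion at a source of element $p$. Its concentration is $1+o(1)$, and it ends before hour 26. By day, the left terminal and each junction along row $p$ have only one inflow, so the contaminant sweeps the row undiluted. It also enters the pipes leading to the midpoints above and below the row. These midpoints have no outflow.

A storage pipe has a travel time of about 30 hours by day, so it keeps all the contaminant it receives. At hour 27, contaminant remains only in the storage pipes of row $p$, the pipe to $b_p$, and the pipe to the right terminal.

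By night, the storage pipe below $(p,2j)$ empties down column $2j$, again undiluted. The contaminant reaches the crossing $s_j=(\nu,2j)$ by hour $27+o(1)$. It also reaches midpoints on either side of the column. These have no outflow, and each is adjacent to only one even column. The contaminant never reaches a terminal with positive demand. We conclude:

(a) If $p\in S_j$, then $s_j$ detects every source scenario of $p$ by hour $27+o(1)$, at concentration $1+o(1)$.

(b) Each junction $v$ has an index $j(v)$ and at most two *exceptional* elements. It detects source scenarios of any other element $p$ only if $p\in S_{j(v)}$, and then not before hour 27.

(c) In a source scenario of $p$, only $b_p$ and midpoints consume contaminated water.

**Penalties.** The midpoints have total demand at most $\zeta\Lambda$, and mixing never raises concentrations. They thus contribute $o(1)$ to $Z_2$ and $Z_3$.

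For a source scenario starting at time $t$, junction $b_p$ receives concentration $1+o(1)$ during $[t+30,t+32]$, up to $o(1)$ in the endpoints. Let $\lambda(t)$ be the length of $[t+30,t+32]\cap[0,48]$. Define $W(t)$ to be $21$, $\Phi(\lambda(t))$, $\lambda(t)$ or $1$ for $Z_1$, $Z_2$, $Z_3$ or $Z_4$, respectively.

A detection as in (a) reduces the penalty by at least $W(t)-o(1)$. A detection at or after hour 27 reduces it by at most $W(t)+o(1)$. No detection reduces it by more than 48. The mean $W$ of $W(t)$ over start times is a positive constant. Put $\hat R=nR/(NW)$.

The number $n_0$ of junctions that are not sources is independent of $N$. Every penalty has a polynomial bound independent of $N$, in terms of the horizon, the total demand and the injected mass. For a polynomially large $N$, scenarios outside the sources therefore contribute $o(1)$ to $\hat R$.

Placing sensors at the junctions $s_j$ of a cover gives property 1, by (a). By (b), every placement satisfies
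$$\hat R(\mathcal A)\le(1+o(1))\Big|\bigcup_{v\in\mathcal A}S_{j(v)}\Big|+\frac{96k}{W}+o(1),$$
which is property 2. A detection threshold of at most $1/2$ affects neither (a) nor (b). □

### Proof of Corollary 1

If a cover exists, then by (a) some placement misses with probability at most $n_0/n$. In the other case of Feige's problem, (b) shows that every placement misses all source scenarios of at least $(1/e-3\delta)m$ elements. For small $\delta$ and large $N$, these scenarios have probability more than $1/4$. The ratio exceeds $n/(4n_0)$, which is at least $n^{1-\varepsilon}$ once $N\ge(4n_0)^{1/\varepsilon}$. □

### Proof of Theorem 2

**Wires.** Each element shares a set with fewer than $r=B^2$ others. We can therefore color the elements with colors $1,\dots,r$ so that no set repeats a color.

Draw one *wire* per element, from left to right. The wires start at distinct *inlets* on a vertical line, ordered from top to bottom by index. For $j=1,\dots,L$ in turn, rearrange the wires into three blocks, each sorted by index:

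- The middle block is $S_j$.
- The bottom block holds the elements whose index exceeds that of a member of $S_j$ of the same color.
- The top block holds the rest.

Each color appears in increasing order of index both before and after this step. So the step can be carried out by swapping adjacent wires of different colors. Make each swap a node on the two wires involved. Then let the wires of $S_j$ meet at a node $s_j$ and separate in the same order. Each wire ends at its last node.

The result is a planar acyclic graph of polynomial size. Every arc belongs to one wire, and the wires through a node have distinct colors. Every node other than the $s_j$ lies on at most two wires. Number the nodes $1,2,\dots$ in topological order, and give node $u$ the constant head $-u$.

**Gates.** Let $\beta=\eta/10$. Replace each arc $(u,w)$ by a new junction $z$ and three pipes:

- A *trunk* from $u$ to $w$. Its conductance makes its flow twice the number of nodes after $u$ on the wire. Its volume gives it a travel time of 100 hours.
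- A *service pipe* from $u$ to $z$, of conductance $1/g(w-u)$.
- A *gate* from $z$ to $w$, of conductance 1 and small volume $V<\beta$.

Any gate flow $f\in(0,\beta]$ is obtained by setting $h_z=-w+f^\gamma$. The service flow then lies in $[1-\beta,1]$, and the demand of $z$ lies in $[1-2\beta,1]$. Call a gate *fast* if $f=\beta$, and *slow* if $f=V$. A slow gate has a travel time of one hour.

Let $x_c=\zeta^c$, where $\zeta<1/24$. The gates of color $c$ are fast during *period $c$*, the interval $[48-x_c,\,48-x_{c+1})$. They are slow at all other times.

Each inlet will receive a constant supply of twice the number of nodes on its wire. Every wire through a node then contributes at least 1 to the demand of that node, and this contribution varies by at most $2\beta$. So all demands vary by a factor less than $1+\eta$, and they change at only $r+1$ times. Call the junctions built so far the *core*. Choose $\Lambda$ so that their total demand is at most $\zeta x_r\Lambda$.

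**Modules.** Put the reservoir, with head 1, to the left of the inlets. An element of color $c$ gets $M/x_c$ *modules*, where $M=1/\zeta$. A module is a path from $\rho$ through $N$ sources of demand zero, with heads falling evenly to 0. The last source has two outgoing pipes:

- A dead-end pipe with travel time 47, leading to a consumer of constant demand $\Lambda$.
- A pipe to the inlet of the element, with travel time $48-(1-\zeta)x_c$. The modules share the supply of the inlet equally.

These flows and heads are constant, and we choose conductances to match them. The network is planar and has fixed directions. Finally, choose $V$ and the volumes of the service pipes and source paths so that all their travel times, with gates fast, sum to at most $\zeta x_r/2$.

**Transport.** A source scenario that starts at time $1/12$ or later does not reach the core by hour 48. Consider one that starts at time 0, for an element $p$ of color $c$. It reaches the inlet during period $c$. It then passes through fast gates to every node of wire $p$ by time $48-(1-2\zeta)x_c$, which is still within that period.

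During period $c$, the contaminant cannot traverse a trunk or a slow gate. The only fast gates leaving nodes of wire $p$ belong to that wire. So before time $48-x_{c+1}$, the only core junctions it reaches are the nodes of wire $p$ and the junctions $z$ served from them. We say that these junctions *watch* $p$. A core junction watches either the elements of one set $S_j$, or at most two elements.

**Penalties.** In this scenario, the consumer of the module receives concentration $1+o(1)$ from hour $47+o(1)$ until after hour 48. Its dose is thus $1+o(1)$ throughout $[48-\zeta,48]$. The core contributes $O(\zeta x_r)$ to $Z_2$ and $Z_3$. A detection at time $48-y$, with $0\le y\le x_c$, therefore reduces the penalty by
$$(1+o(1))\,Wy+O(\zeta x_r),$$
where $W=1$ for $Z_1$ and $Z_3$, and $W=\Phi'(1)$ for $Z_2$.

Put $\hat R=288\,nR/(NMW)$. Element $p$ has $NM/x_c$ source scenarios starting at time 0. For a placement inside the core, their total contribution to $\hat R$ is:

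- at most $1+o(1)$ in every case, since $y\le x_c$;
- at least $1-o(1)$ if a sensor lies on a node of wire $p$, since then $y\ge(1-2\zeta)x_c$;
- $o(1)$ if no sensor watches $p$, since then $y\le\zeta x_c$.

A sensor inside a module detects no source scenarios of other modules. It thus adds at most $288\cdot48/(MW)=o(1)$ to the contribution of the source scenarios. As in Theorem 1, all other scenarios contribute $o(1)$ when $N$ is polynomially large.

Sensors at the nodes $s_j$ of a cover now give property 1. For property 2, take the sets watched by the sensors of $\mathcal A$. At most $2k$ further elements are watched. □

### Proof of Theorem 3

Treat two placements $\mathcal A$ and $\mathcal O$ as disjoint sets of sensors, even if they share junctions.

**Lemma 2.** *Let the network be planar with fixed directions, and let $D\le48$. There is a planar graph on $\mathcal A\cup\mathcal O$ with the following property. If both placements detect a scenario by time $D$, then so do both ends of some edge between $\mathcal A$ and $\mathcal O$. With one demand pattern, the same graph works for all $D$.*

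*Proof.* Discard pipes without flow and orient the others along the flow. The result is acyclic, since heads fall along each arc. Extend the first and last demand periods to all real times. Water entering an arc $a$ at time $t$ leaves it at a time $F_a(t)$, where $F_a$ is an increasing bijection of $\mathbb R$. Attach each sensor to its junction as a new leaf, by an arc with zero travel time.

Let $\ell_x(v)$ be the latest time at which water leaving $v$ reaches sensor $x$ by time $D$, or $-\infty$ if there is no path. For $v\ne x$,
$$\ell_x(v)=\max_{a=(v,u)}F_a^{-1}(\ell_x(u)).$$
If $v$ can reach a sensor, let its *owner* be the sensor $x$ maximizing $\ell_x(v)$, with ties broken by a fixed order. Each sensor owns its leaf.

Suppose $x$ owns $v\ne x$, and $a=(v,u)$ attains the maximum above. A sensor that beats $x$ at $u$ would also beat it at $v$, because $F_a^{-1}$ is strictly increasing. So $x$ owns $u$. Repeating this leads to $x$, and hence the nodes owned by $x$ form a connected set. Contract each such set, and delete nodes without an owner. This gives a planar graph on the sensors.

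Suppose $x\in\mathcal A$ and $y\in\mathcal O$ detect a scenario by time $D$. Follow the contaminant from the injection to $x$. It passes each node $u$ of this path no later than $\ell_x(u)$. The owner of $u$ allows a departure at least this late, so it also detects the scenario by time $D$. The same holds along the path to $y$. The owners along the two paths form a walk from $x$ to $y$, and this walk contains the required edge.

With one demand pattern, travel times are constant in the clock $\int_0^t\mu$. The owner of a node is then its nearest sensor in this clock, whatever $D$ is. □

**Reduction to coverage.** An *item* is a pair $(i,D)$, and a sensor *covers* it if the sensor detects $i$ by time $D$. In case (a), $R$ is the total weight of covered items when each $(i,48)$ has weight $P(i)$.

In case (b), let $D_1<D_2<\dots$ be the finite detection times of $i$ over all junctions, followed by $\infty$. Give $(i,D_l)$ weight $P(i)[\pi_i(D_{l+1})-\pi_i(D_l)]$ for each finite $D_l$. Again $R$ is the covered weight. In both cases, one graph from Lemma 2 serves all items.

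**Finding a good exchange.** What follows is a weighted variant of the argument of Chaplick *et al.* (2018). Let $\alpha=\varepsilon/3$, let $\mathcal O$ be optimal, and pad both placements to exactly $k$ sensors.

We use the planar division theorem of Frederickson (1987); see also Chaplick *et al.* (2018, Theorem 1). For some $r=O(1/\alpha^2)$, the $2k$ vertices can be partitioned into a set $U$ and nonempty parts $V_l$, with no edges between different parts, such that
$$|V_l\cup\partial V_l|\le r,\qquad |U|+\sum_l|\partial V_l|\le\alpha k.$$
Here $\partial V_l$ is the set of neighbors of $V_l$ in $U$. If $k<6r^2$, we solve the problem by exhaustive search. Assume therefore that $k\ge6r^2$.

Assign each item covered by both placements to the end in $\mathcal A$ of an edge given by Lemma 2. Assign each item covered by only one placement to a sensor that covers it. Let $w(x)$ be the weight assigned to $x$, and let $w^*(x)$ be the part of it from items of the second kind. Then $w(\mathcal A)=R(\mathcal A)$ and $w^*(\mathcal O)-w^*(\mathcal A)=R(\mathcal O)-R(\mathcal A)$.

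We define *moves*, each with a *credit*. The *balance* of a move is the number of sensors it adds minus the number it removes.

- For each part, remove $\mathcal A\cap V_l$ and add $\mathcal O\cap(V_l\cup\partial V_l)$. The credit is $w^*(\mathcal O\cap V_l)-w^*(\mathcal A\cap V_l)$.
- For each $y\in\mathcal O\cap U$, add $y$. The credit is $w^*(y)$.
- The balances so far sum to $|\mathcal A\cap U|+\sum_l|\mathcal O\cap\partial V_l|\le\alpha k$. Include this many *tokens*, each with balance $-1$ and credit $-2R(\mathcal A)/k$.

There are at most $3k$ moves, and their total credit is at least
$$E=R(\mathcal O)-(1+2\alpha)R(\mathcal A).$$

The balances are integers in $[-r,r]$ with sum zero. Order the moves so that each nonzero partial sum is followed by a balance of the opposite sign. All partial sums then lie in $[-r,r]$. So either there are at most $2r$ moves, or two of the first $2r+2$ partial sums coincide, counting the empty sum. In both cases we find a group of at most $3r$ moves with balance zero. Removing it and repeating, we partition all moves into such groups.

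To execute a group, first perform its moves of the first two kinds. Then, for each token, remove one further sensor $x\in\mathcal A$ with $w(x)\le2R(\mathcal A)/k$. This is possible because at least $k/2\ge3r^2$ sensors satisfy the inequality, and a group removes at most $3r^2$. The result has at most $k$ sensors.

Suppose an item is covered by both placements, and its assigned sensor is removed by a move of the first kind. That move adds the other end of the item's edge, so the item stays covered. Each token loses at most $2R(\mathcal A)/k$ of assigned weight. Hence executing a group increases $R$ by at least its total credit. If $E>0$, some exchange of at most $3r^2$ sensors therefore gains at least $E/(3k)$.

**Convergence.** Start from any placement and repeatedly make the best such exchange, padding to $k$ sensors each time. While $E$ is positive, each step multiplies it by at most $1-1/(3k)$. After $\lceil3k\ln(1/\alpha)\rceil$ steps we have $E\le\alpha R(\mathcal O)$, and so
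$$R(\mathcal A)\ge\frac{1-\alpha}{1+2\alpha}\,R(\mathcal O)\ge(1-\varepsilon)R(\mathcal O).$$
Each step examines $n^{O(r^2)}=n^{O(1/\varepsilon^4)}$ placements. □
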